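# Characterizations of the Lagrangian Value Function of a Mixed-Integer Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Lagrangian bound of a rational mixed-integer program whose right-hand side is an affine function of a parameter. When it is somewhere finite and nowhere $-\infty$, this bound is the infimal convolution of a pure integer programming value function with a bounded piecewise rational function that has compact domain and is calm from below. Every such convolution occurs. We also determine how many integer variables are needed to produce a given rational function on some open set. Finally, we give sharp bounds on the degrees of the facet coefficients of the mixed-integer hull, as polynomials in the right-hand side.

## 1. Introduction

Consider a mixed-integer program with two groups of constraints and a parameter $v\in\mathbb R^m$:

$$
(\mathrm{MIP}_v)\qquad
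\begin{array}{ll}
\inf & cx+dy\\
\text{subject to} & Ax+By\ge b(v),\quad x\in\mathbb Z^p,\ y\in\mathbb R^n,\\
& A'x+B'y\ge b'(v).
\end{array}
$$

The maps $b,b'$ are affine, and all data are rational. Put

$$S(b)=\{(x,y)\in\mathbb Z^p\times\mathbb R^n: Ax+By\ge b\},\qquad H(b)=\operatorname{conv}S(b).$$

Replacing the first group of constraints by its hull gives

$$w(v)=\inf\{cx+dy:\ (x,y)\in H(b(v)),\ A'x+B'y\ge b'(v)\}.$$

Where it is finite, $w(v)$ is the bound obtained by Lagrangian relaxation of the second group [13], or by Dantzig–Wolfe reformulation of the first. We call $w$ a *Lagrangian value function*, and always assume that it is somewhere finite and nowhere $-\infty$. Our question is: which functions arise in this way?

The question comes from Blair and Jeroslow [5]. They characterize the value functions of mixed-integer programs with "pre-multiplied" right-hand sides $Cv$ as the subadditive minima of finitely many Gomory functions. These functions are piecewise linear. In their Example 4.7 they also observe that the facets of $H(b)$ can take arbitrary slopes as $b$ varies, although only finitely many slopes occur for a pure integer program. They do not ask how the slopes move.

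The function $w$ records this movement, and Gomory functions cannot describe it. Minimize $y$, with first group $x+y\ge v$, $y\ge0$, $x$ integer, and second group $x=v$. The result is $w(v)=\{v\}(1-\{v\})$, where $\{v\}$ is the fractional part.

Call a function $f$ a *seed* if it has nonempty compact domain, is bounded there, is piecewise rational with rational coefficients, and satisfies $f(v)\ge f(a)-L_a|v-a|$ near each point $a$ of its domain. Our main result, Theorem 5.2, says:

> The Lagrangian value functions are exactly the functions $\min_a\{f(a)+z(v-a)\}$, where $f$ is a seed and $z$ is the value function of a rational pure integer program with $z(0)=0$.

In particular, every Lipschitz piecewise rational function on a compact set is a Lagrangian value function. Every compact semialgebraic set defined over $\mathbb Q$ is the domain of one.

The closest earlier results are piecewise linear.

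- For pure integer programs, the finiteness of the set of slopes is in Wolsey [23] and Blair and Jeroslow [4], with quantitative bounds in [6]. Eisenbrand and Rothvoss [11] showed that the integer hull depends affinely on integral $b$ within residue classes.
- For mixed programs, Jeroslow and Lowe [17] describe the representable sets as finite unions of polytopes plus a finitely generated monoid. Closed forms with ceilings are given in [2, 3]. Theorem 5.2 has the shape of the Jeroslow–Lowe theorem, with seeds in place of polytopes.
- Hildebrand, Oertel and Weismantel [15] study the size of the mixed-integer hull for a single right-hand side.

It is also classical that a linear program with a parameter in its matrix has a piecewise rational value; see, e.g., [24]. We know of no earlier characterization of Lagrangian value functions.

Section 2 contains definitions and quoted results. Section 3 shows that every Lagrangian value function has the stated form. Section 4 gives a closed form for seeds, as minima of maxima of quotients of polynomials. Section 5 turns this closed form into a mixed-integer program.

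Section 6 shows that a rational function occurs on some open set with $p$ integer variables exactly when it is a Schur complement in a $2^p\times2^p$ matrix of affine functions. Section 7 returns to Example 4.7 of [5]. It shows that facet coefficients are given by finitely many polynomials in the translated right-hand side, of degree at most $2^p-p$, and that this is sharp.

Section 8 gives counterexamples. Our maps $b,b'$ may have constant terms, which amounts to fixing one coordinate of $v$ in the setting of [5]. We do not characterize the subclass with linear $b,b'$, but we show that subadditivity does not single it out.

## 2. Definitions and Preliminary Results

We write $u=(x,y)$, $M=[A\ B]$, $M'=[A'\ B']$ and $\bar c=(c,d)$. The norm $|\cdot|$ is the maximum norm. Boxes are closed and bounded, with rational corners. All polynomials, affine functions and rational functions have rational coefficients. The domain $\operatorname{dom}f$ is the set where $f<+\infty$.

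**A. Integer programs.** Since $M$ is rational, $H(b)$ is a polyhedron for every real $b$, and finite optima over $S(b)$ are attained. This is Meyer's theorem [19], whose proof does not need rationality of $b$. An *integer value function* is a function

$$z(v)=\min\{\gamma\xi:\ G\xi=v,\ \xi\ge0\text{ integer}\} \tag{2.1}$$

with $G,\gamma$ rational and $z(0)=0$. It is nowhere $-\infty$, and its domain lies in a lattice. We allow $G$ to have no columns, so that $\operatorname{dom}z=\{0\}$. The infimal convolution of $f$ and $z$ is $(f\,\square\,z)(v)=\inf_a\{f(a)+z(v-a)\}$.

**B. Semialgebraic sets.** A set is *semialgebraic* if it is a Boolean combination of sets $\{P\ge0\}$ with $P$ a polynomial over $\mathbb Q$. A function is semialgebraic if its graph is. We use three standard results, each valid with rational coefficients.

*Theorem 2.1* (Tarski–Seidenberg [20]). A set defined by a first-order formula in polynomial inequalities is semialgebraic.

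*Theorem 2.2* (cell decomposition [9, Chapters 3 and 4]). Given finitely many semialgebraic functions on a set $T\subseteq\mathbb R^m$, one can partition $T$ into finitely many semialgebraic cells on which they are continuous. After a permutation of coordinates, a cell of dimension $k$ is the graph of a continuous map from an open subset of $\mathbb R^k$ to $\mathbb R^{m-k}$. A semialgebraic subset of $\mathbb R^k$ with empty interior has dimension less than $k$.

*Theorem 2.3* (finiteness theorem [7], [20, Section 2.4]). A closed semialgebraic set is a finite union of finite intersections of sets $\{P\le0\}$.

**C. Seeds.** Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$.

- $f$ is *piecewise rational* if its domain is a finite union of semialgebraic sets, on each of which $f$ is a quotient of polynomials whose denominator does not vanish there. These quotients are its *pieces*.
- $f$ is *calm* if for each $a\in\operatorname{dom}f$ there is an $L$ with $f(v)\ge f(a)-L|v-a|$ for all $v$ near $a$.
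- $f$ is a *seed* if it is calm, piecewise rational, and bounded on a nonempty compact domain.

A seed may be discontinuous, and $L$ need not be uniform in $a$. The minimum of finitely many seeds is a seed, since a seed whose domain misses $a$ is $+\infty$ near $a$.

**D. Order of a rational function.** The *order* $s(R)$ of a rational function $R$ is the least $N$ for which there is an $N\times N$ matrix of affine functions with

$$R=\alpha-\beta D^{-1}\omega,\qquad\text{the matrix being }\begin{pmatrix}\alpha&\beta\\ \omega&D\end{pmatrix},\quad \alpha\text{ scalar},\quad \det D\not\equiv0. \tag{2.2}$$

For $N=1$ this means $R=\alpha$. Such representations are known as Bessmertnyĭ realizations; see [21]. Enlarging $D$ by an identity block gives one of every size above $s(R)$. Also $R\det D$ is the determinant of the whole matrix. Hence, in lowest terms, $R$ has numerator of degree at most $N$ and denominator of degree at most $N-1$.

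## 3. Lagrangian Value Functions are Piecewise Rational

Our first lemma combines the exchange argument of proximity theory [6, 14] with the parity and potential argument of Eisenbrand and Shmonin [12].

**Lemma 3.1.** There is an integer $\Delta$, depending only on $M$, with the following property. For every real $b$, each $u\in H(b)$ is a convex combination of at most $2^p$ points of $S(b)$, which have distinct $x$-parts and lie within distance $\Delta$ of $u$.

*Proof.* Prescribing a weak sign for each coordinate of $g$ and of $Mg$ defines a rational cone. For each of these finitely many cones choose nonzero integer generators. Let $\Delta$ be twice the sum of the norms of all the generators.

Choose a box $K$ with $u\in\operatorname{conv}(S(b)\cap K)$. The set $\{(u',u'\cdot u'):u'\in S(b)\cap K\}$ is compact, and so is its convex hull. Hence there is a convex combination $u=\sum t_iu_i$, with $t_i>0$ and distinct $u_i\in S(b)\cap K$, that minimizes $\sum t_i\,u_i\cdot u_i$.

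There can be no $i\ne j$ and $g$ with

$$u_i+g,\ u_j-g\in S(b)\cap K,\qquad g\cdot(u_j-u_i-g)>0. \tag{3.1}$$

Otherwise, move weight $t=\min(t_i,t_j)$ from $u_i$ to $u_i+g$, and the same weight from $u_j$ to $u_j-g$. This preserves $u$ and lowers the sum by $2t\,g\cdot(u_j-u_i-g)$.

If $x_i\equiv x_j\pmod 2$, then $g=(u_j-u_i)/2$ satisfies (3.1). So the $x_i$ are distinct modulo 2, and there are at most $2^p$ of them.

Suppose $|u_j-u_i|>\Delta$. Write $u_j-u_i$ as a nonnegative combination of the generators of a cone containing it. Some generator $g$ has coefficient at least 2. Then $g$ and $u_j-u_i-2g$ lie in that cone, so $g\cdot(u_j-u_i-g)\ge g\cdot g>0$. Moreover, each coordinate and each row of $M$ takes values at $u_i+g$ and $u_j-g$ that lie between its values at $u_i$ and $u_j$. So (3.1) holds, a contradiction. Thus the $u_i$ are within $\Delta$ of each other, and hence of $u$. Q.E.D.

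**Lemma 3.2.** Let $K$ be a box, $T(v)$ a matrix of affine functions with $N$ columns, and $W,c_1,c_2$ constant and rational. For $v\in K$ let

$$\varphi(v)=\min\Big\{c_1t+c_2y:\ t\ge0,\ \textstyle\sum_kt_k=1,\ T(v)t+Wy\ge0\Big\},$$

and let $\varphi=+\infty$ off $K$. Suppose the feasible $y$ are bounded uniformly in $v$. Then $\varphi$ is either identically $+\infty$ or a seed with pieces of order at most $N$.

*Proof.* The feasible triples $(v,t,y)$ form a compact set. So $\operatorname{dom}\varphi$ is compact and $\varphi$ is bounded on it.

Fix $a\in\operatorname{dom}\varphi$. An optimal solution at $v$ violates the constraints at $a$ by $O(|v-a|)$. By Hoffman's error bound [16] for the fixed system at $a$, it lies within $O(|v-a|)$ of a feasible solution at $a$. Hence $\varphi$ is calm.

Include $t\ge0$ among the rows of $T(v)t+Wy\ge0$, and let $n'$ be the length of $y$. An optimal vertex is the unique solution of $\sum t_k=1$ together with $N+n'-1$ of these rows, taken as equations. For each choice of rows, the set of $v$ for which that choice gives an optimal vertex is semialgebraic. These sets cover $\operatorname{dom}\varphi$.

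If such a set is nonempty, the chosen rows of $W$ have rank $n'$. Constant row operations then turn the chosen equations into $y=Y(v)t$ and $L(v)t=0$, where $Y,L$ are affine and $L$ has $N-1$ rows. Eliminate $y$, and substitute $t_1=1-t_2-\dots-t_N$. With $t'=(t_2,\dots,t_N)$, the equations become a nonsingular system $\omega(v)+D(v)t'=0$ and the objective becomes $\alpha(v)+\beta(v)t'$. All coefficients are affine, so the value has the form (2.2). Q.E.D.

**Theorem 3.3.** A Lagrangian value function with $p$ integer variables equals $f\,\square\,z$, where $z$ is an integer value function and $f$ is a seed with pieces of order at most $2^p$.

*Proof.* Write $b(v)=b^0+Cv$, and put

$$\Pi=\{(v,u):Mu\ge b(v),\ M'u\ge b'(v)\},\qquad E=\{(v,u)\in\Pi:u\in H(b(v))\}.$$

Then $\Pi=\Pi_0+\operatorname{cone}(g_1,\dots,g_r)$ for a polytope $\Pi_0$ and integer vectors $g_k=(g_k',g_k'')$, partitioned like $(v,u)$. Put $\sigma_k=Mg_k''-Cg_k'\ge0$. Translation by $g_k''$ maps $S(b(v))$ into $S(b(v+g_k'))$, so $E+g_k\subseteq E$.

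Choose $\lambda^*\ge0$ such that $\lambda^*\sigma_{ki}\ge\Delta\|M_i\|_1$ whenever $\sigma_{ki}>0$, where $M_i$ is row $i$ of $M$. Let $(v,u)\in E$ be written as $\pi_0+\sum\lambda_lg_l$ with $\pi_0\in\Pi_0$ and $\lambda_l\ge0$. We claim that $(v,u)-g_k\in E$ if $\lambda_k\ge\lambda^*+1$.

This point lies in $\Pi$, and its slack in row $i$ of the first group is at least $\lambda^*\sigma_{ki}$. Represent $u$ by points $u_j$ as in Lemma 3.1.

- If $\sigma_{ki}=0$, then $(v,u_j)-g_k$ has the same slack in row $i$ as $(v,u_j)$.
- If $\sigma_{ki}>0$, its slack is at least $\lambda^*\sigma_{ki}-\Delta\|M_i\|_1\ge0$.

So every $u_j-g_k''$ lies in $S(b(v-g_k'))$, which proves the claim. Repeating the subtraction, we find an integer $\rho$ such that

$$E=E_0+\Big\{\textstyle\sum\xi_kg_k:\ \xi\ge0\text{ integer}\Big\},\qquad E_0=\{(v,u)\in E:|v|,|u|\le\rho\}. \tag{3.2}$$

Define $z$ by (2.1), with columns $g_k'$ and costs $\bar cg_k''$. We have $z(0)=0$, since otherwise $w=-\infty$ on its domain.

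Let $X$ range over the nonempty sets of at most $2^p$ integer vectors of norm at most $\rho+\Delta$. For $|v|\le\rho$, let $\varphi_X(v)$ be the value of the following disjunctive linear program (compare [1]):

$$
\begin{array}{ll}
\min&\sum_{x\in X}(t_x\,cx+dy_x)\\
\text{subject to}& t\ge0,\quad\sum_{x\in X}t_x=1,\\
& t_x(Ax-b(v))+By_x\ge0,\quad |y_x|\le(\rho+\Delta)t_x\quad(x\in X),\\
&\sum_{x\in X}\big(t_x(A'x-b'(v))+B'y_x\big)\ge0.
\end{array}
$$

Put $\varphi_X(v)=+\infty$ for $|v|>\rho$, and $f=\min_X\varphi_X$.

A feasible solution gives a point $u=\sum(t_xx,y_x)$ with $(v,u)\in E$ and the same cost. Hence $f\ge w$, and $E+g_k\subseteq E$ gives $f\,\square\,z\ge w$. By Lemma 3.1, $f(v)\le\bar cu$ whenever $(v,u)\in E_0$, so (3.2) gives $f\,\square\,z\le w$. Finally, $f$ is a seed with pieces of order at most $2^p$, by Lemma 3.2. Q.E.D.

**Corollary 3.4.** The restriction of $w$ to a box that meets its domain is a seed with pieces of order at most $2^p$.

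*Proof.* On the box, $w$ is the minimum of finitely many functions $f(v-g)+z(g)$ with $g\in\operatorname{dom}z$. Rational translations and rational additive constants preserve the form (2.2). Q.E.D.

## 4. A Closed Form for Seeds

A *min–max quotient* is a function

$$f(v)=\min_i\max_j\frac{P_{ij}(v)}{Q_{ij}(v)}, \tag{4.1}$$

with finitely many polynomials and $Q_{ij}\ge0$ on $\mathbb R^m$. We read $P/0$ as $+\infty$ when $P>0$, and as $-\infty$ when $P\le0$. Thus, for real $\zeta$,

$$f(v)\le\zeta\iff\text{for some }i,\quad Q_{ij}(v)\zeta\ge P_{ij}(v)\ \text{ for all }j. \tag{4.2}$$

Delzell [8] obtained sup–inf representations of continuous piecewise rational functions that are valid off the zeros of the denominators. We need one that is valid at every point. This is where calmness enters.

**Lemma 4.1.** Let $g:T\to\mathbb R$ be semialgebraic.

(a) There are finitely many polynomials $h(t,s)$ such that, for each $t\in T$, $g(t)$ is a simple root of one of the $h(t,\cdot)$.

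(b) $T$ is a finite union of semialgebraic sets, on each of which $g$ is strictly less than a rational function whose denominator does not vanish there.

*Proof.* Take the polynomials in a description of the graph of $g$, with all their derivatives in $s$. The graph contains no vertical segment. So for each $t$, one of the describing polynomials vanishes at $(t,g(t))$ without vanishing identically in $s$. A suitable derivative of it has $g(t)$ as a simple root. This proves (a).

For (b), partition $T$ according to the polynomial $h=\sum h_k(t)s^k$ used in (a) and the degree $\delta$ of $h(t,\cdot)$. Cauchy's bound on roots gives $g<2+\sum_{k<\delta}(h_k/h_\delta)^2$. Q.E.D.

**Definition 4.2.** A *patch* for $f$ is an open semialgebraic set $U$ together with finitely many rational functions $R_i$, whose denominators do not vanish on $U$, such that $\min_iR_i\le f$ on $U$. Its *contact set* is the set of points of $U$ at which equality holds.

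**Lemma 4.3.** The domain of a seed $f$ is covered by the contact sets of finitely many patches.

*Proof.* For $a\in\operatorname{dom}f$, let $\ell(a)$ be the least $\ell\ge0$ such that

$$f(v)\ge f(a)-\ell|v-a|\quad\text{for all }v.$$

It is finite because $f$ is calm and bounded below. It is semialgebraic by Theorem 2.1.

We show by induction on $k$ that each semialgebraic $T\subseteq\operatorname{dom}f$ of dimension $k$ has a finite cover by contact sets. By Theorem 2.2 we may assume that $\ell$ is continuous on $T$, that $f$ equals a single piece $R$ on $T$, and that

$$T=\{(t,\phi(t)):t\in\Omega\},$$

where $\Omega\subseteq\mathbb R^k$ is open and $\phi:\Omega\to\mathbb R^{m-k}$ is continuous.

Apply Lemma 4.1(a) to the components of $\phi$. This divides $\Omega$ into finitely many semialgebraic sets, on each of which every $\phi_i(t)$ is a simple root of a fixed $h_i(t,\cdot)$. The non-interior points of these sets form a set of dimension less than $k$, and the part of $T$ over it is covered by induction. So we may replace $\Omega$ by the interior of one of the sets. For $v=(t,s)$ put

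$$\eta(v)=\sum_{i=1}^{m-k}|h_i(t,s_i)|.$$

This function vanishes on $T$.

We claim that for each $a\in T$ there is a $\kappa\ge0$ with

$$f\ge R-\kappa\eta\quad\text{on a neighborhood of }a. \tag{4.3}$$

If $v=(t,s)$ is near $a$, then $v^*=(t,\phi(t))$ lies in $T$ and is near $a$. Each $h_i$ vanishes at $v^*$ and has nonzero derivative in $s_i$ at $a$. The mean value theorem therefore gives $|v-v^*|\le\kappa_1\eta(v)$. Near $a$, the function $R$ has a Lipschitz constant $\kappa_2$, and $\ell\le\kappa_3$ on $T$. Hence

$$f(v)\ge R(v^*)-\kappa_3|v-v^*|\ge R(v)-(\kappa_2+\kappa_3)\kappa_1\eta(v),$$

which proves the claim.

Let $\kappa(a)$ be the infimum of the $\kappa\ge0$ satisfying (4.3). It is a semialgebraic function of $a$. By Lemma 4.1(b), $T$ is a finite union of sets $T'$, on each of which $\kappa(a)<L(a)$ for a rational function $L$ with nonvanishing denominator.

Given $a\in T'$, choose $\kappa'$ strictly between $\kappa(a)$ and $L(a)$. Near $a$ we have $L>\kappa'$, and therefore $f\ge R-L\eta$. Let $U$ be the interior of the set on which $R$ and $L$ are defined, $L\ge0$, and $f\ge R-L\eta$. Then $U$ is semialgebraic and contains $T'$. On $U$,

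$$R-L\eta=\min_{\epsilon_i=\pm1}\Big(R-L\sum_i\epsilon_ih_i\Big).$$

This is a patch whose contact set contains $T'$. Q.E.D.

**Theorem 4.4.** Every seed is a min–max quotient.

*Proof.* Take the patches $(U_j,\{R_{ji}\})$ of Lemma 4.3. Write $R_{ji}=P_{ji}/Q_{ji}$, where $Q_{ji}$ is the square of the original denominator. Each patch lies below $f$, and at each point of $\operatorname{dom}f$ some patch equals $f$. So $f(v)\le\zeta$ holds exactly when $v\in\operatorname{dom}f$ and, for every $j$,

$$v\notin U_j\quad\text{or}\quad Q_{ji}(v)\zeta\ge P_{ji}(v)\text{ for some }i.$$

The set $\operatorname{dom}f$ and the complements of the $U_j$ are closed. By Theorem 2.3 they are described by conjunctions and disjunctions of inequalities $0\cdot\zeta\ge P(v)$. The distributive law now gives (4.2). Q.E.D.

## 5. Which Functions are Lagrangian Value Functions?

The construction below uses the familiar linearization of the product of a binary variable and a bounded variable. When the bounded variable is determined by $v$, the product relation survives passage to the convex hull, where the binary variable becomes a continuous weight. The second group of constraints can then force these weights to be proportional to monomials.

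**Lemma 5.1.** Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be a min–max quotient that is bounded on a nonempty compact domain. Let $z$ be an integer value function. Then $f\,\square\,z$ is a Lagrangian value function, and $b'$ can be taken to be zero.

*Proof.* After a rational translation of $v$, assume $\operatorname{dom}f\subset(0,\infty)^m$. Let $z$ be given by (2.1), and choose a positive integer $q$ with $qG$ integral. Choose an integer $\rho>0$ with $|f|\le\rho$ on $\operatorname{dom}f$.

Cover $\operatorname{dom}f$ by finitely many boxes in $(0,\infty)^m$ with sides shorter than $1/q$. Repeating each index $i$ of (4.2) once for each box, we obtain

$$f(a)\le\zeta\iff\text{for some }i,\quad a\in K_i\ \text{ and }\ Q_{ij}(a)\zeta\ge P_{ij}(a)\text{ for all }j. \tag{5.1}$$

Let $\delta$ bound the degrees of these polynomials. Let $\nu$ range over the exponent vectors of degree at most $\delta$, and let $P_{ij\nu},Q_{ij\nu}$ be the coefficients of $a^\nu$.

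For each $i$, $\nu$ and $\epsilon=\pm1$, introduce a scalar variable $s_{i\nu\epsilon}$ and a vector variable $r_{i\nu\epsilon}\in\mathbb R^m$. The first group of constraints is

$$s_{i\nu\epsilon}\in\{0,1\},\quad\sum s_{i\nu\epsilon}=1,\quad r_{i\nu\epsilon}\in s_{i\nu\epsilon}K_i,\quad G\xi+\sum r_{i\nu\epsilon}=v,\quad\xi\ge0\text{ integer}. \tag{5.2}$$

With $e_l$ denoting a unit vector, the second group is

$$s_{i,\nu+e_l,\epsilon}=(r_{i\nu\epsilon})_l\qquad(\text{all }i,\epsilon,l,\text{ and all }\nu\text{ of degree}<\delta), \tag{5.3}$$

$$\sum_{\nu,\epsilon}(\epsilon\rho Q_{ij\nu}-P_{ij\nu})\,s_{i\nu\epsilon}\ge0\qquad(\text{all }i,j). \tag{5.4}$$

The objective is $\gamma\xi+\rho\sum\epsilon\,s_{i\nu\epsilon}$.

Fix $v$. Call $i$ *active* if $K_i$ contains a point $a_i$ with $v-a_i\in\operatorname{dom}z$. This point is unique, because $\operatorname{dom}z\subseteq q^{-1}\mathbb Z^m$. A solution of (5.2) selects one triple $(i,\nu,\epsilon)$ with $i$ active, and has $r_{i\nu\epsilon}=a_i$ and $G\xi=v-a_i$.

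Consequently, at any point of the convex hull of (5.2), $s$ is a probability vector supported on the active indices, and

$$r_{i\nu\epsilon}=s_{i\nu\epsilon}a_i,\qquad\gamma\xi\ge\sum_it_i\,z(v-a_i),\qquad\text{where }t_i=\sum_{\nu,\epsilon}s_{i\nu\epsilon}. \tag{5.5}$$

Every such probability vector occurs at a point of the hull with equality in (5.5).

On the hull, (5.3) is therefore equivalent to $s_{i\nu\epsilon}=a_i^\nu s_{i0\epsilon}$ for all active $i$. Assume this, and for $t_i>0$ put

$$\tau_i=s_{i0+}+s_{i0-}>0,\qquad\zeta_i=\rho\,(s_{i0+}-s_{i0-})/\tau_i.$$

Then (5.4) reads $\tau_i\big(Q_{ij}(a_i)\zeta_i-P_{ij}(a_i)\big)\ge0$, which implies $\zeta_i\ge f(a_i)$ by (5.1). Also $t_i=\tau_i\sum_\nu a_i^\nu$, so the second term of the objective equals $\sum t_i\zeta_i$. Hence the objective is at least

$$\sum_{t_i>0}t_i\big(f(a_i)+z(v-a_i)\big)\ge(f\,\square\,z)(v).$$

Conversely, suppose $(f\,\square\,z)(v)$ is finite. It equals $f(a)+z(v-a)$ for some $a$, since only finitely many $a$ give finite terms. Take $i$ from (5.1) with $\zeta=f(a)$. Then $i$ is active and $a_i=a$. Put

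$$s_{i\nu\epsilon}=\frac{a^\nu\,(1+\epsilon f(a)/\rho)}{2\sum_{\nu'}a^{\nu'}},$$

and set all other $s$-variables to zero. The corresponding point of the hull with equality in (5.5) satisfies (5.3) and (5.4). Its cost is $f(a)+z(v-a)$. Q.E.D.

**Theorem 5.2.** A function is a Lagrangian value function if and only if it equals $f\,\square\,z$ for a seed $f$ and an integer value function $z$.

*Proof.* Combine Theorem 3.3, Theorem 4.4 and Lemma 5.1. Q.E.D.

**Corollary 5.3.** Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be bounded on a nonempty compact domain. The following are equivalent:

(i) $f$ is a Lagrangian value function;

(ii) $f$ is calm and piecewise rational;

(iii) $f$ is a min–max quotient.

*Proof.* Corollary 3.4 gives (i) $\Rightarrow$ (ii), and Theorem 4.4 gives (ii) $\Rightarrow$ (iii). Lemma 5.1 with $\operatorname{dom}z=\{0\}$ gives (iii) $\Rightarrow$ (i). Q.E.D.

**Corollary 5.4.** A nonempty bounded set is the domain of a Lagrangian value function if and only if it is closed and semialgebraic.

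*Proof.* Necessity follows from Corollary 3.4. For sufficiency, the function that is $0$ on the set and $+\infty$ elsewhere is a seed. Q.E.D.

So the parameters for which a relaxation is consistent may form a disc, or the single point $\sqrt2$. Gomory functions, which test consistency of the unrelaxed program [5, Theorem 3.2], cannot do so for the relaxation.

## 6. The Number of Integer Variables

Say that a rational function $R$ *occurs with $p$ integer variables* if some Lagrangian value function with $p$ integer variables equals $R$ on a nonempty open set. The numbers of constraints and continuous variables are unrestricted.

**Theorem 6.1.** $R$ occurs with $p$ integer variables if and only if $s(R)\le2^p$.

*Proof.* Suppose $R$ occurs. By Corollary 3.4, at each point of some box with nonempty interior, $R$ agrees with one of finitely many rational functions of order at most $2^p$. Finitely many algebraic hypersurfaces cannot cover the box, so $R$ is one of these functions.

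Conversely, take a representation (2.2) of size $N=2^p$ and a rational point $a$ with $\det D(a)\ne0$. Then $R=\alpha+\beta t'$, where $t'=t'(v)$ solves $\omega+Dt'=0$.

For a constant rational vector $\theta$, replacing $\omega$ by $\omega-D\theta$ and $\alpha$ by $\alpha-\beta\theta$ preserves $R$ and adds $\theta$ to $t'$. So we may assume that every component of $t'(a)$ is $1/N$. Write $t'=(t_2,\dots,t_N)$ and $t_1=1-t_2-\dots-t_N$. There is a box $K$ with $a$ in its interior on which $D$ is nonsingular and $t(v)>0$.

Let $x^1,\dots,x^N$ be the vertices of the unit cube in $\mathbb R^p$. Take as first group

$$t\ge0,\quad\sum t_k=1,\quad x=\sum t_kx^k,\quad r_k\in t_kK,\quad\sum r_k=v,\quad x\text{ integer}.$$

Only $x$ is required to be integer, but this forces $t$ to be a unit vector. So for $v\in K$ the hull consists of the points with $t$ an arbitrary probability vector, $x=\sum t_kx^k$ and $r_k=t_kv$.

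On the hull, each $v_l$ and each product $v_lt_k$ is a linear form in $r$. Hence $\omega(v)+D(v)t'$ and $\alpha(v)+\beta(v)t'$ are linear forms in $(t,r)$ with constant coefficients. Set the former equal to zero as the second group, and use the latter as the objective. For $v\in K$ the only feasible $t$ is $t(v)$, and $w(v)=R(v)$. Q.E.D.

**Corollary 6.2.** A rational function $P/Q$ of one variable, in lowest terms, occurs with $p$ integer variables if and only if $\deg P\le2^p$ and $\deg Q\le2^p-1$.

*Proof.* Necessity follows from Section 2D. For sufficiency let $N=2^p$, and write $P=\sum P_kv^k$ and $Q=\sum Q_kv^k$. Where $Q(v)\ne0$, the equations

$$\sum_{k<N}Q_kt_k=1,\qquad t_{k+1}=vt_k\quad(0\le k\le N-2)$$

have the unique solution $t_k=v^k/Q(v)$. At this solution $P/Q=\sum_{k<N}P_kt_k+P_Nvt_{N-1}$. The first equation has constant coefficients. Using it to eliminate one unknown gives (2.2) with size $N$. Q.E.D.

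In several variables, the answer is governed by *determinantal complexity*. For a polynomial $F$, let $\operatorname{dc}(F)$ be the least size of a matrix of affine functions over $\mathbb Q$ with determinant $F$.

**Corollary 6.3.** Let $F$ be a nonconstant polynomial, and let $p(F)$ be the least number of integer variables with which it occurs. Then, with absolute constants,

$$\tfrac13\log_2\operatorname{dc}(F)-O(1)\le p(F)\le3\log_2\operatorname{dc}(F)+O(1).$$

*Proof.* A *branching program* is an acyclic digraph with affine edge labels. It computes the sum, over all source–sink paths, of the products of the labels. A program with $N$ vertices computes a polynomial of determinantal complexity $O(N)$ [22]. An $N\times N$ determinant has a program with $O(N^3)$ vertices [18].

A program with labelled adjacency matrix $J$ computes an entry of $(I-J)^{-1}$. Hence $s(F)=O(\operatorname{dc}(F)^3)$.

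In the other direction we use the standard elimination of division by power series. Take (2.2) with $N=s(F)$, so that $\deg F\le N$. After translating $v$ and multiplying the last $N-1$ rows by a constant matrix, we have $D=I-D_1$ with $D_1$ linear. Split $\beta=\beta_0+\beta_1$ and $\omega=\omega_0+\omega_1$ into constant and linear parts. Comparing power series gives

$$F=\alpha-\sum_{i+j+k\le N}\beta_iD_1^{\,j}\omega_k .$$

There are $O(N)$ terms, each computed by a program with $O(N^2)$ vertices. Thus $\operatorname{dc}(F)=O(s(F)^3)$. Now apply Theorem 6.1. Q.E.D.

In particular, the $k\times k$ permanents occur with $O(\log k)$ integer variables if and only if their determinantal complexity over $\mathbb Q$ is polynomially bounded. Valiant's conjecture says that it is not.

## 7. How the Facets Move

We now let the whole vector $b$ vary.

**Theorem 7.1.** For fixed $A,B$ there is a finite list of triples $(\pi,\mu,\pi_0)$ of polynomial maps of $b$, with

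$$\deg\mu\le2^p-p-1,\qquad\deg\pi,\ \deg\pi_0\le2^p-p,$$

that has the following property. Whenever $H(b)$ is full-dimensional, each of its facets is defined by an inequality

$$\pi(\tilde b)(x-x^0)+\mu(\tilde b)\,y\ge\pi_0(\tilde b),\qquad\tilde b=b-Ax^0,$$

for some triple in the list and some $x^0\in\mathbb Z^p$. For every $p\ge1$, the bounds on $\deg\mu$ and $\deg\pi$ are best possible.

*Proof.* Let $F$ be a facet, and for integer $x$ let $F_x=\{y:(x,y)\in F\}$. By Lemma 3.1, $F$ is the union of the countably many sets

$$\operatorname{conv}\bigcup_{x\in X}(\{x\}\times F_x),$$

where $X\subset\mathbb Z^p$ has at most $2^p$ elements, has diameter at most $2\Delta$, and has $F_x\neq\emptyset$ for each $x\in X$. One of these sets has the dimension of $F$. Translate by some $x^0\in X$, and write $b$ for $\tilde b$. Then $0\in X$, so $X$ belongs to a finite family independent of $b$.

Each $F_x$ is a face of $\{y:By\ge b-Ax\}$. Its affine hull is obtained by making linearly independent rows tight. So it has the form $y_x(b)+L_x$, where the affine map $y_x$ and the rational subspace $L_x$ also come from a finite family. With $L=\sum_{x\in X}L_x$, the coefficient vectors of the equations valid on $F$ are the solutions of

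$$\mu\in L^\perp,\qquad\pi x+\mu y_x(b)=\pi_0\quad(x\in X). \tag{7.1}$$

These solutions form a line.

If $X$ does not affinely span $\mathbb R^p$, the line is spanned by a vector with $\mu=0$ that depends only on $X$.

Otherwise, choose $p+1$ affinely independent points of $X$. Their equations express $(\pi,\pi_0)$ linearly in $\mu$, with coefficients affine in $b$. There remain at most $2^p-p-1$ homogeneous equations for $\mu\in L^\perp$, again with coefficients affine in $b$. Fix a rational basis of $L^\perp$, and select a maximal independent set of these equations. Its signed maximal minors give a nonzero solution $\mu$ of degree at most $2^p-p-1$. The degree of $(\pi,\pi_0)$ is at most one higher. There are finitely many choices, and we put both signs of each resulting triple in the list.

For sharpness, let $N=2^p-p-1$, and let $e_0,\dots,e_N$ be the unit vectors of $y$-space $\mathbb R^{N+1}$. Let $x^1,\dots,x^N$ be the vertices of the unit cube with at least two nonzero coordinates. For $v\in[0,1]$ and $x\in\{0,1\}^p$ put

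$$y_x(v)=x_1ve_N+\begin{cases}ve_{k-1}-e_k&\text{if }x=x^k,\\0&\text{otherwise.}\end{cases}$$

Consider the set of points $(x,\,y_x(v)+\lambda e_0)$ with $x\in\{0,1\}^p$ and $\lambda\ge0$.

This set has the form $S(b(v))$. Indeed, let $d_{x^*}(x)$ be the affine function giving the Hamming distance from the vertex $x^*$. Impose $0\le x\le1$ and, for every vertex $x^*$,

$$(y-y_{x^*}(v))_k\ge-2d_{x^*}(x)\quad(k\ge0),\qquad(y-y_{x^*}(v))_k\le2d_{x^*}(x)\quad(k\ge1).$$

The $2^p=p+N+1$ points $(x,y_x(v))$ are affinely independent, as one sees after the shear $y\mapsto y-x_1ve_N$. They satisfy

$$y_0+vy_1+\dots+v^Ny_N-v^{N+1}x_1\ge0 \tag{7.2}$$

with equality, and moving along $e_0$ makes the inequality strict. So the hull is full-dimensional and (7.2) defines a facet.

Given any finite list as in the theorem, a single triple and a single $x^0$ must produce this facet for infinitely many $v$. As polynomials in $v$, the coefficients then satisfy $\mu_N=v^N\mu_0$ and $\pi_1=-v^{N+1}\mu_0$, with $\mu_0\not\equiv0$. This forces $\deg\mu\ge N$ and $\deg\pi\ge N+1$. Q.E.D.

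Full dimension is not a real restriction. Add one new nonnegative continuous variable to the left side of every constraint. The new hull is full-dimensional for all $b$, and $H(b)$ is the face on which this variable vanishes.

For $p=1$, the theorem says that the coefficients of the continuous variables can be taken from a finite set, while the coefficient of the integer variable moves affinely. This is the behavior in Example 4.7 of [5]. From $p=2$ on, the coefficients of the continuous variables can move as well.

## 8. Some Negative Results

**Example 8.1.** Continuity cannot replace calmness. On the arc $\{(t^2,t^3):0\le t\le1\}$ let $f=-t$, and let $f=+\infty$ elsewhere. Then $f=-v_2/v_1$ on the arc away from the origin, so $f$ is piecewise rational and continuous on its domain. But $f(v)=-|v|^{1/2}$ there, so $f$ is not calm at the origin. It is not a Lagrangian value function. The function equal to $+t$ on the same arc is a seed, and so it is one.

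**Example 8.2.** Pre-multiplied value functions are closed under infimal convolution [5, Lemma 6.7]. Lagrangian value functions are not. The restrictions of $v^2$ and $v^3$ to $[0,1]$ are seeds. For small $v>0$, their infimal convolution has derivative $2(v-r)$, where $r=(\sqrt{1+6v}-1)/3$. It is therefore not piecewise rational.

**Example 8.3.** If $b$ and $b'$ are linear, then $H(b(v))+H(b(v'))\subseteq H(b(v+v'))$, so $w$ is subadditive. One might expect, by analogy with [5, Theorem 6.9], that every subadditive Lagrangian value function with $w(0)=0$ arises from linear $b,b'$. This is false. Let

$$\psi(v)=\begin{cases}+\infty&v<0,\\2v-3v^2+2v^3&0\le v\le1,\\ \max(2-v,0)&v\ge1.\end{cases}$$

This is the infimal convolution of its restriction to $[0,4]$ with the integer value function that is zero on the nonnegative even integers. By Theorem 5.2, it is a Lagrangian value function.

For $a,a'\ge0$ with $a+a'\le1$,

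$$\psi(a)+\psi(a')-\psi(a+a')=6aa'(1-a-a'). \tag{8.1}$$

Also, $\psi$ is nonnegative, increasing on $[0,1]$ and nonincreasing on $[1,\infty)$. Together with (8.1), this shows that $\psi$ is subadditive.

Suppose $\psi$ arose from linear $b,b'$. Linear programming duality at $v=1$ gives a rational $\lambda\ge0$ such that

$$z_\lambda(v)=\lambda b'(v)+\inf\{(\bar c-\lambda M')u:u\in S(b(v))\}$$

satisfies $z_\lambda\le\psi$ and $z_\lambda(1)=\psi(1)$. The function $z_\lambda$ is subadditive. So for $0\le v\le1$, by (8.1),

$$\psi(1)=z_\lambda(1)\le z_\lambda(v)+z_\lambda(1-v)\le\psi(v)+\psi(1-v)=\psi(1).$$

Hence $z_\lambda=\psi$ on $[0,1]$. But $z_\lambda$ is a pre-multiplied value function, so it is piecewise linear on $[0,1]$ by [5, Theorem 6.5]. This is a contradiction.
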